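# Minimal Width of Deep RNNs for Open Dynamical Systems in Finite and Infinite Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent neural network (RNN) with a wide hidden layer can imitate any open dynamical system for a finite time. Deep RNNs of width $d_x+d_y+3$ are known to do the same, where $d_x$ and $d_y$ are the input and output dimensions, but their depth grows with the length of the sequence. We prove that, on a finite horizon, the minimal width for uniform approximation of open dynamical systems is exactly $\max\{d_x,d_y\}$. For scalar signals, one tanh neuron per layer is enough. Our main theorem shows that, with one more neuron per layer, a single network is accurate *for all time*, provided the system is stable under small persistent perturbations of its state. The state dimension is arbitrary, and the memory need not fade. For monotone activations and $d_y\le 2d_x$ the extra neuron is necessary: without it, a system with one step of memory requires depth at least $N-1$ on sequences of length $N$. The upper bounds also hold for LSTMs and GRUs.

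## 1. Introduction

Universal approximation theorems describe which functions a network architecture can represent. The classical theorems fix the depth and let the width grow. Their counterparts for deep networks ask for the *minimal width* $w_{\min}$ at which arbitrary depth gives universality.

For RNNs, the classical targets are the *open dynamical systems*

$$s[t+1]=g(s[t],x[t]),\qquad y[t]=o(s[t]).\tag{1}$$

A wide RNN approximates (1) by holding the state $s[t]$ in its hidden layer (Schäfer and Zimmermann, 2007). A narrow layer has no room for this state. Nevertheless, Song, Hwang, Lee and Kang (2023) proved that deep ReLU and tanh RNNs of width $d_x+d_y+3$ approximate every continuous causal map on sequences of a fixed length $N$.

Their work leaves three questions. First, they expected that underlying dynamics such as (1) would lower the minimal width. Second, they proposed studying the trade-off between width and depth. Third, although their width is independent of $N$, their network is not. It evaluates a feed-forward network on the whole history, and it must be rebuilt for each length. The purpose of recurrence is to have one network for all lengths, and their theorem does not say whether a bounded width allows this.

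We answer these questions. Put $d=\max\{d_x,d_y\}$. Width $d$ is necessary and sufficient on a finite horizon. Width $d+1$ suffices on the infinite horizon for every *totally stable* system, a class that contains all contracting systems and all finite automata. Table 1 lists the results.

| Network | Horizon | Activation | Result |
|---|---|---|---|
| RNN | $2\le N<\infty$ | curved¹ | $w_{\min}=d$ |
| | $2\le N<\infty$ | (leaky) ReLU, $d\ge2$ | $w_{\min}=d$ |
| | infinite† | curved | $d\le w_{\min}\le d+1$ |
| | infinite† | curved and monotone, $d_y\le 2d_x$ | $w_{\min}=d+1$ |
| LSTM, GRU | $2\le N<\infty$ | | $w_{\min}=d$ |
| | infinite† | | $d\le w_{\min}\le d+1$ |

*Table 1: Minimal width for uniform approximation of open dynamical systems. † For totally stable systems. ¹ Continuous, and $C^2$ with $\sigma''\ne0$ on some interval; for example tanh, sigmoid, softplus, ELU and GELU.*

### 1.1 Summary of Contributions

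- On a finite horizon, the minimal width is exactly $d$ (Theorem 3). This width approximates every continuous causal map if the output is read one step later.
- One network of width $d+1$ approximates a totally stable system uniformly over all inputs and all times. The network tolerates small errors in every neuron at every step (Theorem 7).
- In particular, two tanh neurons per layer recognize every regular language at all lengths (Corollary 14).
- For monotone activations and $d_y\le2d_x$, some totally stable system needs depth at least $N-1$ at width $d$ (Theorem 15). For tanh, a single neuron per layer therefore separates unbounded depth from depth independent of $N$.
- The upper bounds hold for LSTMs and GRUs (Corollary 17).

### 1.2 Organization

Section 2 reviews earlier work, and Section 3 fixes the definitions and basic operations. Sections 4 and 5 treat the finite and infinite horizons. Section 6 proves the lower bounds, and Section 7 treats gated cells. Sections 8 and 9 discuss the results. Two technical proofs are in the appendices.

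## 2. Related Works

For multi-layer perceptrons (MLPs) in the uniform norm, Hanin and Sellke (2017) proved $d_x+1\le w_{\min}\le d_x+d_y$ for ReLU. Kidger and Lyons (2020) gave upper bounds for general activations. Both constructions keep the input and the output in separate neurons, which accounts for the sum $d_x+d_y$. Lower bounds for monotone activations are due to Johnson (2019), Kim et al. (2024) and Hwang (2025). Chu and Weinkove (2026) showed that the sum is necessary when $d_y\le d_x\in\{2,3,4,7,8\}$. The $L^p$ norm permits smaller widths because it ignores small sets (Park et al., 2021).

For deep narrow RNNs, Kim et al. (2024) determined the $L^p$ width $\max\{d_x,d_y,2\}$ for ReLU-like activations. In the uniform norm, the best earlier bound known to us is that of Song et al. (2023). Both results concern a finite horizon. The infinite-horizon theorems of Boyd and Chua (1985), Grigoryeva and Ortega (2018) and Hanson and Raginsky (2020) assume that memory fades, and they do not bound the width.

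For finite alphabets, noise-tolerant analog systems are finite-state (Casey, 1996; Maass and Orponen, 1998). Lemma 8 is a version of this principle for continuous inputs. Cascades of single monotone neurons miss some regular languages (Giles et al., 1995). Knorozova and Ronca (2024) showed that cells implementing finite groups would remove this limitation. Their cascades have skip connections and feed-forward parts of unbounded width, whereas ours have neither.

Our proofs use several known devices: Taylor expansion of the activation (Kidger and Lyons, 2020), max-min strings (Hanin and Sellke, 2017), commutators of register operations (Ben-Or and Cleve, 1992), and approximation by polynomial shears (Andersén, 1990; Turaev, 2003). We take from Song et al. (2023) the separation of times by translation and the reduction of gated cells to RNN cells.

## 3. Terminologies and Notations

Sequences are indexed by $t\ge1$ and extended by zero to $t\le0$. We call $z[t]$ a *token* and the scalar sequence $z_i$ a *register*, and write $z[a:b]=(z[a],\dots,z[b])$. The delay is $(Sz)[t]=z[t-1]$. The norm $\|\cdot\|$ is the supremum over components and times. The notation $z_i\mathrel{+}=F$ denotes the map that adds $F$ to $z_i$ and changes nothing else. Input tokens lie in a compact set $K\subset\mathbb R^{d_x}$. Continuous functions on compact sets are extended to the ambient space without comment.

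**Networks.** An RNN cell of width $w$ maps $z$ to $h$ by

$$h[t]=\sigma(Ah[t-1]+Bz[t]+\theta)\in\mathbb R^w,\qquad h[0]=0.\tag{2}$$

An RNN of depth $L$ is $\mathcal N=\mathcal Q\circ\mathcal R_L\circ\dots\circ\mathcal R_1\circ\mathcal P$, with cells $\mathcal R_l$ and token-wise affine maps $\mathcal P,\mathcal Q$. This is the architecture of Song et al. (2023), with biases allowed in $\mathcal P$ and $\mathcal Q$ as is usual for MLPs.

An *$\eta$-run* is a computation in which the input, and the right side of (2) in every layer at every time, are perturbed by at most $\eta$. A network approximates $f$ *robustly within $\epsilon$* on a set $\mathcal X$ if, for some $\eta>0$, every $\eta$-run on every $x\in\mathcal X$ has output within $\epsilon$ of $f(x)$.

**Targets.** In (1), the state lies in a closed set $Z\subset\mathbb R^{d_s}$, the initial state is fixed, and $g:Z\times K\to Z$ and $o:Z\to\mathbb R^{d_y}$ are continuous. The map $x\mapsto y$ is *strictly past-dependent*: $y[t]$ is a continuous function of $x[1:t-1]$. The next definition adapts a classical notion (Hahn, 1967).

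**Definition 1.** A *$\delta$-pseudo-orbit* for the input $x$ is a sequence $\tilde s$ in $Z$ with $\|\tilde s[1]-s[1]\|\le\delta$ and $\|\tilde s[t+1]-g(\tilde s[t],x[t])\|\le\delta$ for all $t$. The system is *totally stable* on a set $\mathcal X$ of inputs if two conditions hold:

- its orbits for $x\in\mathcal X$ are uniformly bounded;
- for each $\epsilon>0$ there is $\delta>0$ such that, for all $x\in\mathcal X$, every $\delta$-pseudo-orbit stays within $\epsilon$ of the true orbit.

This is the property that makes an approximation of $g$, as in the classical wide construction, valid for all time. It allows several attractors and permanent memory.

**Activations.** A continuous $\sigma$ is *curved* if it is $C^2$ with $\sigma''\neq0$ on some open interval. We then fix $z_0$ in that interval with $\sigma(z_0)\sigma'(z_0)\ne0$. For ReLU and leaky ReLU (negative slope in $(0,1)$), we take $z_0=1$. Put $\omega=\sigma''(z_0)/(2\sigma'(z_0))$. For $\delta\neq0$ define

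$$\sigma_\delta(u)=\frac{\sigma(z_0+\delta u)-\sigma(z_0)}{\delta\sigma'(z_0)}=u+(\omega+o(1))\,\delta u^2\quad\text{as }\delta u\to0.\tag{3}$$

Consequently, for $c\ne0$ and uniformly for bounded $u$ and $F$,

$$\sigma_{c/\nu^2}(u+\nu F)-\nu F\longrightarrow u+c\,\omega F^2\qquad(\nu\to\infty).\tag{4}$$

**Realizable maps.** Fix the width $w$. A map on a bounded set of $\mathbb R^w$-valued sequences is *realizable* if its range is a bounded set of such sequences and, for every $\epsilon>0$, some RNN of width $w$ approximates it robustly within $\epsilon$. A map on all bounded sequences is realizable if it is so on each bounded set. The same definition applies to sequences of length $N$.

Uniform limits of realizable maps are realizable. So are compositions: choose the outer network first, and then make the error of the inner network smaller than the tolerance $\eta$ of the outer one. The affine maps between them are absorbed into a cell.

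**Lemma 2.** *Let $\sigma$ be curved or a (leaky) ReLU. The following maps are realizable.*

*(a) Any translation of the first token alone.*

*(b) The map $z\mapsto h$ given by $h[t]=\Psi(Ah[t-1]+z[t])$, $h[0]=0$, on any bounded set on which this recursion is totally stable. Here $\Psi$ applies the identity or some $\sigma_\delta$ to each coordinate. If $\sigma$ is curved and $w\ge2$, one may also take $\Psi(u)=u+u_w^2e_1$.*

*(c) Token-wise affine maps, and $z_i\mapsto e^{cS}z_i$ for any real $c$.*

The proof is in Appendix A.

## 4. Universal Approximation in Finite Time

**Theorem 3 (Finite horizon).** *Let $\sigma$ be curved, or let $\sigma$ be a (leaky) ReLU and $d\ge2$. For every strictly past-dependent $f$ on $K^N$ and every $\epsilon>0$, an RNN of width $d=\max\{d_x,d_y\}$ approximates $f$ robustly within $\epsilon$. If $N\ge2$ and $K$ has nonempty interior, no smaller width approximates all systems (1).*

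The network overwrites the inputs with the outputs, beginning with the last token. Since $y[t]$ does not depend on $x[t]$, the two never need separate neurons. Padding with zeros, we assume $d_x=d_y=w$ in the construction.

### 4.1 Operations on a single token

**Lemma 4.** *Every translation of $\mathbb R^{w\times N}$ is realizable. The linear maps $U$ for which $U$ and $U^{-1}$ are realizable form a closed subgroup $\mathcal G$ of $GL(\mathbb R^{w\times N})$. Its Lie algebra $\mathfrak g$ contains $CS$ for every $w\times w$ matrix $C$, acting token-wise.*

*Proof.* The realizable translations form a linear subspace, by composition and by conjugation with scalars. Conjugation with $e^{cS}$ shows that this subspace is invariant under $e^{cS}$, and hence under $S$. It contains the translations of the first token, so it is the whole space.

The group $\mathcal G$ is closed because limits of realizable maps are realizable. Let $E_{ij}$ denote the $w\times w$ matrix units. By Lemma 2(c), $\mathfrak g$ contains $E_{11}S$ and its conjugates by invertible token-wise linear maps. The conjugates of $E_{11}$ span all $w\times w$ matrices. ∎

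**Lemma 5.** *Let $\sigma$ be curved. For fixed $i,t$ and continuous $F$, the map $z_i[t]\mathrel{+}=F(z[1:t-1])$ is realizable.*

*Proof.* Multiply $z$ by $\delta$, add $c$ to the entry $(i,t)$, apply $\sigma_1$ to all entries, subtract $\sigma_1(c)$ from that entry, and divide by $\delta$. As $\delta\to0$, this multiplies the entry by $\sigma_1'(c)$ and fixes the others. The values $\sigma_1'(c)$ for small $c$ cover a neighborhood of $1$. Taking powers, we can multiply any one entry by any positive number.

Conjugate the entrywise map $\sigma_{\delta/\nu}$ by the scaling of one entry by $\nu$, and let $\nu\to\infty$. Since $\sigma_{\delta/\nu}(\nu u)/\nu=\sigma_\delta(u)$, we can apply $\sigma_\delta$ to one entry alone.

The algebra $\mathfrak g$ now contains all diagonal matrices on $\mathbb R^{w\times N}$. The off-diagonal matrix units are joint eigenvectors for brackets with diagonal matrices, with distinct nonzero weights. Therefore $\mathfrak g$ contains each matrix unit occurring in some $CS$, that is, each unit from one token to the next. Their commutators give every unit from a token to a later one.

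Let $\mathcal V$ be the set of continuous $F$ such that $z_i[t]\mathrel{+}=cF(z[1:t-1])$ is realizable for all real $c$. It is a vector space, closed under locally uniform limits, and it contains the affine functions. By (4) it is closed under squaring, and hence under products. The Stone–Weierstrass theorem completes the proof. ∎

For ReLU we allow side effects on later tokens. An *operation at time $t$* is a realizable map that fixes the tokens before $t$ and adds continuous functions of $z[1:t]$ to the others. Operations at time $t$ are closed under composition.

**Lemma 6.** *Let $\sigma$ be a (leaky) ReLU and $w\ge2$. For continuous $F$ and $\epsilon>0$, some operation at time $t$ replaces $z[t]$ by a vector within $\epsilon$ of $F(z[1:t-1])$ whenever $z[1:t-1]\in K^{t-1}$.*

*Proof.* Iterates of leaky ReLU converge to ReLU. By translating the other entries to positive values and back, we can apply ReLU to a single entry.

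Brackets show that $CS^k\in\mathfrak g$ for all traceless $C$ and $k\ge1$. Let $\ell$ be a linear function of $z[1:t-1]$. Write

$$z_i[t]-\ell=\Big(\sum_j p_j(S)z_j\Big)[t],$$

where the polynomials satisfy $p_i(0)=1$ and $p_j(0)=0$ for $j\ne i$. Since $S$ is nilpotent, $\log p_i(S)$ and $p_i(S)^{-1}$ are polynomials in $S$. Apply $\exp(\log p_i(S)(E_{ii}-E_{kk}))$ for some $k\ne i$, and then suitable maps $\exp(\tilde p_j(S)E_{ij})$ with $j\neq i$ and $\tilde p_j(0)=0$. This gives $U=I+\sum_{m\ge1}U_mS^m\in\mathcal G$ with $(Uz)_i[t]=z_i[t]-\ell$.

Conjugating $z_i[t]\mapsto\max\{z_i[t],c\}$ by $U$ gives an operation at time $t$. It replaces $z_i[t]$ by $\max\{z_i[t],\ell+c\}$ and fixes the rest of that token. Minima are obtained in the same way. A maximum followed by a minimum with the same affine function overwrites the entry by that function.

Hanin and Sellke (2017, Proposition 3) proved that every continuous function on a compact set is a uniform limit of *max-min strings*. These are the functions obtained from an affine function by successively taking maxima or minima with further affine functions. Apply this to each coordinate of $F$. ∎

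### 4.2 Proof of Theorem 3

Let $\sigma$ be curved. Start with $z=\beta x$ for a small $\beta>0$. For $t=N,N-1,\dots,1$, use Lemma 5 to add $f[t](z[1:t-1]/\beta)$ to $z[t]$. The earlier tokens are still unchanged at each step, so the result is $f(x)+\beta x$.

For ReLU we cancel the side effects in advance. Put $T_0=\mathrm{id}$ and $T_t=T_{t-1}\circ V_t$, where $V_t$ is an operation at time $t$ chosen as follows. The map $T_{t-1}$ adds some continuous function $c_t(z[1:t-1])$ to token $t$. By Lemma 6, choose $V_t$ to replace token $t$ by $f[t]-c_t$ up to $\epsilon/2$. Then $T_t$ is accurate at time $t$ and agrees with $T_{t-1}$ at earlier times. Thus $T_N$ is within $\epsilon/2$ of $f$.

If $w<d_x$, the map $\mathcal P$ identifies the center $x_0$ of a fixed ball in $K$ with a boundary point of that ball. Hence $y[2]=\|x[1]-x_0\|e_1$ cannot be approximated. If $w<d_y$, all outputs lie in an affine hyperplane. Hence a target $y[2]=\varphi(x[1])$ whose range contains $d_y+1$ affinely independent points cannot be approximated. Both targets come from the system $s[t+1]=x[t]$. ∎

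## 5. Universal Approximation in Infinite Time

**Theorem 7 (Infinite horizon).** *Let $\sigma$ be curved, and let the system (1) be totally stable on $K^{\mathbb N}$. For every $\epsilon>0$ there is an RNN $\mathcal N$ of width $\max\{d_x,d_y\}+1$ such that*

$$\sup_{x\in K^{\mathbb N}}\ \sup_{t\ge1}\ \|\mathcal N(x)[t]-y[t]\|<\epsilon.$$

*The approximation is robust.*

Two difficulties are new. The memory of the system may never fade, and there is no last token at which to begin overwriting. We first split the system into a finite automaton and a function with finite memory. We then run the automaton in two neurons, one of which also carries a real input signal. Finally, we overwrite the inputs in periodic blocks, using the extra neuron to store checkpoints.

Throughout this section $\sigma$ is curved and $w=d+1$. After padding and scaling, $d_x=d_y=d$ and $K\subset[-\frac14,\frac14]^d$. The computation starts from $z=(x,0)$.

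### 5.1 Structure of totally stable systems

**Lemma 8.** *Let (1) be totally stable on $K^{\mathbb N}$, and let $\epsilon>0$. There are a continuous map $\chi$ from $K$ to a finite alphabet, a finite automaton $q[t+1]=\tau(q[t],\chi(x[t]))$, an integer $M\ge1$, and continuous functions $F_q$ such that*

$$\|y[t]-F_{q[t-M]}(x[t-M:t-1])\|\le\epsilon\qquad\text{for all }x\text{ and all }t>M.$$

*Proof.* Let $Z_0$ be the bounded set of reachable states. Since $o$ is uniformly continuous on $Z_0$, it suffices to approximate the state. For a finite input word $u$, let $g_u$ be the corresponding state map. Define

$$\rho(s,s')=\sup_u\|g_u(s)-g_u(s')\|\qquad(s,s'\in Z_0),$$

where the empty word is included. Every $g_u$ is 1-Lipschitz for the metric $\rho$. Total stability, applied to a single perturbation, shows that $\rho(s,s')\to0$ uniformly as $\|s-s'\|\to0$. Hence $(Z_0,\rho)$ is totally bounded.

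Take $\delta$ for $\epsilon$ from Definition 1, and cover $Z_0$ by $n$ sets of $\rho$-diameter at most $\delta$. Call two states equivalent if a chain in $Z_0$ with $\rho$-steps at most $\delta$ joins them. There are at most $n$ classes. A shortest chain has at most two points in each covering set, so it has at most $M=2n$ steps.

Each $g(\cdot,x)$ maps classes into classes. The induced map on classes is locally constant in $x$, by uniform continuity of $g$ on $\overline{Z_0}\times K$. Let $\chi(x)$ be this induced map, and let $q[t]$ be the class of $s[t]$.

Choose a representative $s_q$ of each class. Given $x$ and $t>M$, take a chain $c_0=s[t-M],\dots,c_M=s_{q[t-M]}$, repeating points if necessary. Put $u_j=x[t-M:t-M+j-1]$. Consider the sequence that follows the true orbit until time $t-M$, equals $g_{u_j}(c_j)$ at time $t-M+j$, and evolves exactly after time $t$. It is a $\delta$-pseudo-orbit. Therefore $\|g_{u_M}(s_{q[t-M]})-s[t]\|\le\epsilon$. ∎

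### 5.2 Shears with finite memory

**Lemma 9.** *Let $F$ be a continuous function of the window $z[t-m:t]$ that does not involve register $i$. Then the shear $z_i[t]\mathrel{+}=F$, applied at all times simultaneously, is realizable.*

*Proof.* Let $\mathcal V$ consist of the maps $F$ from the other registers to scalar sequences such that $z_i\mathrel{+}=cF$ is realizable for all real $c$. It is a vector space, closed under uniform limits on bounded sets. It contains the constants and the registers $z_j$ with $j\ne i$.

If $F\in\mathcal V$, conjugation by $z_i\mapsto e^{cS}z_i$ gives $e^{cS}F\in\mathcal V$. Thus $SF=\lim_{c\to0}(e^{cS}F-F)/c$ belongs to $\mathcal V$. By (4), $\mathcal V$ is closed under pointwise squares. It therefore contains all polynomials in the window, and the Stone–Weierstrass theorem applies. ∎

### 5.3 Clocks and automata in two neurons

All permanent memory will be held by the controlled Hénon recursion

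$$r[t+1]=r[t]^2+\kappa\, r[t-1]+v[t],\qquad r[0]=r[1]=0.\tag{5}$$

For a period $P$, let $\langle t\rangle\in\{1,\dots,P\}$ be the residue of $t$ modulo $P$, called the *phase*.

**Lemma 10.** *(a) For each $P\ge2$ there are $c\in\mathbb R$, $\eta_0>0$ and disjoint closed intervals $I_1,\dots,I_P$ with the following property. For $\kappa=0$, recursion (5) is totally stable on the inputs with $\|v-c\|\le\eta_0$, and $r[t]\in I_{\langle t\rangle}$ for these inputs.*

*(b) For each $n$ there are $\kappa\in\mathbb R$, $P\ge2$, $\eta_0>0$, disjoint closed intervals $J_0,\dots,J_{n-1}$, and a word $W_\pi\in\mathbb R^P$ for each self-map $\pi$ of $\{0,\dots,n-1\}$, with the following property. Recursion (5) is totally stable on the set of inputs within $\eta_0$ of some concatenation $W_{\pi_1}W_{\pi_2}\cdots$, and for such an input*

$$r[kP+1]\in J_{\pi_k\circ\dots\circ\pi_1(0)}\qquad(k\ge0).$$

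The proof is in Appendix B.

A *label* $\lambda$ assigns to each $x\in K^{\mathbb N}$ a sequence in a fixed finite alphabet. We code all alphabets, including alphabets of tuples, by positive integers. A label is *available* if $(x,0)\mapsto(x,\lambda)$ is realizable on $K^{\mathbb N}$.

Equivalently, the *packed form* $(x,0)\mapsto(x+\lambda e_1,0)$ is realizable. Packing is a linear map. To unpack, note that $\lambda[t]$ is the integer nearest to $z_1[t]$, which is a continuous function on the values that occur. Write it into $z_w$ by Lemma 9, and subtract it from $z_1$.

**Lemma 11.** *If $\lambda$ is available, so are the following labels.*

*(a) Any function of a window $\lambda[t-m:t]$.*

*(b) The pair $(\lambda[t],\langle t\rangle)$, for any period $P\ge2$.*

*(c) The pair $(\lambda[t],q[t])$, where $q[t+1]=\tau(q[t],\lambda[t])$ is any finite automaton.*

*Proof.* (a) Start from the packed form. By Lemma 9, write the code of the whole window into $z_w$. The new label $\lambda'[t]$ and the old label $\lambda[t]$ are both functions of $z_w[t]$. Add $\lambda'-\lambda$ to $z_1$ and erase $z_w$.

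Parts (b) and (c) use one mechanism. Suppose that a control sequence from Lemma 10 has the form $c(\bar\lambda[t])$, where $\bar\lambda$ is available and $c$ is a real function on its alphabet. Starting from $(x,\bar\lambda)$, replace the first register by

$$v=c(\bar\lambda)+\beta(x_1+\bar\lambda)$$

and erase the last register. For small $\beta>0$, the sequence $v$ is within $\eta_0$ of the control. Moreover, different letters put $v[t]$ into disjoint closed intervals, so $\bar\lambda[t]$ is a continuous function of $v[t]$.

By Lemmas 2(b) and 10, the cell

$$h_w[t]=h_1[t-1],\qquad h_1[t]=\kappa h_w[t-1]+v[t]+h_w[t]^2,$$

acting as the identity on the other registers, is realizable on these inputs. It gives $h_w[t]=r[t]$ and $h_1[t]=r[t+1]$. Subtracting $h_w^2+\kappa Sh_w$ from the first register restores $v$ there. Thus the input signal has passed through the cell intact.

Now add $\Lambda\bar\lambda$ to the last register, with $\Lambda>2\sup|r|$. Both $\bar\lambda[t]$ and $r[t]$ are then continuous functions of $z_w[t]$. Let $\lambda'[t]=\phi_{\bar\lambda[t]}(r[t])$ be any label defined by continuous functions $\phi_a$. A shear changes the first register to $\beta(x_1+\lambda')$. Dividing it by $\beta$ and erasing $z_w$ shows that $\lambda'$ is available.

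(b) Apply this with $\bar\lambda=\lambda$ and the constant control of Lemma 10(a).

(c) Number the states so that $q[1]=0$, and take $P$ from Lemma 10(b). Let $\pi_1$ be the identity. Let $\pi_{k+1}$ be the transition map of the automaton over the times $(k-1)P+1,\dots,kP$. The $t$-th entry of $W_{\pi_1}W_{\pi_2}\cdots$ is a function of

$$\bar\lambda[t]=(\langle t\rangle,\lambda[t-2P:t]),$$

which is available by (a) and (b). When $\langle t\rangle=1$, Lemma 10(b) gives $r[t]\in J_{q[\max\{t-P,1\}]}$. Hence the label $\lambda'$ that records $\bar\lambda[t]$, together with this state at the times of phase $1$, is available. The pair $(\lambda[t],q[t])$ is a function of $\lambda'[t-P:t]$, so (a) finishes the proof. ∎

### 5.4 Overwriting the input with checkpoints

Fix a period $P\ge2$. To *mark* register $i$ is to add $\Lambda\langle t\rangle$ to $z_i[t]$ for all $t\ge1$. Suppose $\Lambda$ exceeds twice a bound on the unmarked entries. Then the phase and the unmarked value are continuous functions of the marked entry, and the zero padding is distinguishable from marked entries. Two shears move the mark to another register, with any other sufficiently large $\Lambda$.

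Call a map $T$ *clocked* if, on every bounded set, the map from marked $z$ to marked $T(z)$ is realizable for large $\Lambda$. The choice of the marked register does not matter. Clocked maps are closed under composition and under uniform limits on bounded sets.

**Lemma 12.** *Let $1\le m<P$, let $G$ be continuous, and fix a phase. The map that adds $G(z[t-m:t-1])\in\mathbb R^w$ to $z[t]$ at all times of that phase is clocked.*

*Proof.* Every operation in this proof acts at a single phase. For $k\ne i$, $l\ge0$ and continuous $\phi$, the operation

$$z_i[t]\mathrel{+}=\phi(z_k[t-l])$$

is clocked: put the mark in register $k$ and apply Lemma 9. For $0<l<P$, the operation $z_i[t]\mathrel{+}=cz_i[t-l]$ is also clocked, because it results from the four steps

$$z_i[t]\mathrel{-}=z_k[t],\qquad z_k[t]\mathrel{+}=cz_i[t-l],\qquad z_i[t]\mathrel{+}=z_k[t],\qquad z_k[t]\mathrel{-}=cz_i[t-l].$$

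Since $m<P$, the windows contain no token of the phase being updated. Updates at this phase therefore add up under composition. Sums of ridge functions $\phi\circ\ell$, with $\ell$ linear, are dense on compact sets (Leshno et al., 1993). It is thus enough to treat $G=(\phi\circ\ell)e_i$.

Fix $k\ne i$. By density and rescaling, we may assume that $z_k[t-1]$ has coefficient $1$ in $\ell$. Use the linear operations above, at the preceding phase, to replace $z_k[t-1]$ by $\ell$. Then add $\phi(z_k[t-1])$ to $z_i[t]$, and undo the linear operations. ∎

**Lemma 13.** *Let $K'\subset\mathbb R^d$ be compact, let $F:\mathbb R^{d\times M}\to\mathbb R^d$ be continuous, and let $\beta>0$. Some realizable map sends $(x,0)$, for $x\in K'^{\,\mathbb N}$, to a sequence whose first $d$ registers are*

$$F(x[t-M:t-1])+\beta x[t].$$

*Proof.* Put $R=Md$ and $P=2R$. Apply Lemma 11(b) to a constant label and a rescaled copy of $K'$. This gives the sequence $z=(\beta x,0)$ with its last register marked. We describe the remaining updates on one period $t_0+1,\dots,t_0+P$. They are performed on all periods simultaneously. List the entries of the *checkpoint* $x[t_0-M+1:t_0]$ as $\xi_1,\dots,\xi_R$.

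*First half.* For $j=R,R-1,\dots,1$ and $t=t_0+j$, add

$$\big(F(x[t-M:t-1]),\ \xi_j\big)$$

to $z[t]$. This vector is determined by $z[t_0-M+1:t-1]$. Those tokens have phases greater than $R$ or less than $j$, so they are still unchanged. There are $M+j-1<P$ of them, and Lemma 12 applies.

The first half of the period now determines its own inputs. Its last register contains the checkpoint, and

$$x[t]=\beta^{-1}\big(z[t]_{1:d}-F(x[t-M:t-1])\big)$$

recovers $x[t_0+1],\dots,x[t_0+R]$ in turn. These inputs are therefore continuous functions of $z[t_0+1:t_0+R]$, and the functions are the same in every period.

*Second half.* For $j=P,P-1,\dots,R+1$ and $t=t_0+j$, add $(F(x[t-M:t-1]),0)$ to $z[t]$. Each input needed is either recoverable from the first half or still unchanged. So the added vector is a continuous function of the $j-1<P$ tokens $z[t_0+1:t-1]$, and Lemma 12 applies again. We leave the mark in the last register. ∎

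### 5.5 Proof of Theorem 7

Apply Lemma 8 with accuracy $\epsilon/3$. The label $\chi(x[t])$ is available by Lemma 9, so $q[t]$ is available by Lemma 11. Coding the states by positive integers, we can thus realize $(x,0)\mapsto(x',0)$ with $x'=x+qe_1$.

The tokens of $x'$ lie in a finite union $K'$ of disjoint translates of $K$, and $0\notin K'$. The window $x'[t-M:t-1]$ therefore determines, continuously, its inputs, its automaton states and its number of padding zeros. Define $F$ on these windows to be $F_{q[t-M]}(x[t-M:t-1])$ for $t>M$, and the exact output $y[t]$ for $t\le M$. Then $F$ is continuous.

Apply Lemma 13 to $x'$ with $\beta\sup\|x'\|<\epsilon/3$. The first $d$ registers of the resulting realizable map are within $2\epsilon/3$ of $y$. Approximate this map robustly within $\epsilon/4$. ∎

**Corollary 14.** *For every regular language, with letters coded by distinct real numbers, there is a tanh RNN of width two whose output at time $t$ is within $\frac14$ of $1$ if $x[1:t]$ belongs to the language, and within $\frac14$ of $0$ otherwise. This holds robustly for all inputs and all $t$.*

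*Proof.* Acceptance is a function of the current letter and the state $q[t]$ of an automaton for the language. It is available by Lemma 11. ∎

## 6. Lower Bounds

We show that the extra neuron is needed even for the totally stable system

$$s[t+1]=x[t],\qquad y[t]=\varphi(s[t]).\tag{6}$$

The targets $\varphi$ come from the MLP arguments of Hanin and Sellke (2017) and Kim et al. (2024). The perturbation to invertible layers follows Johnson (2019). The additional observation is that the *inverse* of an RNN has memory at most equal to its depth.

**Theorem 15.** *Let $\sigma$ be continuous and monotone, $d_y\le2d_x$, and $K=[-1,1]^{d_x}$. There is a continuous $\varphi$ such that, for every $N\ge2$, any RNN of width at most $\max\{d_x,d_y\}$ that approximates (6) on $K^N$ with error less than $\frac18$ has depth $L\ge N-1$.*

*Proof.* By padding, assume $w=\max\{d_x,d_y\}$. The strict error bound survives small perturbations of the network. We may therefore assume that $\mathcal P$, $\mathcal Q$ and all matrices $B$ have full rank. After adding a small multiple of the identity, we may also assume that $\sigma$ is a homeomorphism of $\mathbb R$. Each cell then has the inverse

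$$z[t]=B^{-1}\big(\sigma^{-1}(h[t])-Ah[t-1]-\theta\big).$$

Thus $\mathcal H=\mathcal R_L\circ\dots\circ\mathcal R_1$ is a homeomorphism of $\mathbb R^{w\times N}$, and token $t$ of $\mathcal H^{-1}(h)$ depends only on $h[t-L:t]$. Suppose $L\le N-2$. Then

$$\mathcal H^{-1}(h)[N]\ \text{ does not depend on }h[1].\tag{7}$$

*Case $d_y\le d_x$.* Take $\varphi(u)=\|u\|e_1$. Here $\mathcal P$ is bijective. Choose a vector $p$ outside the kernel of the linear part of $\mathcal Q$. For $\nu\ge0$, obtain $h^\nu$ from $\mathcal H\mathcal P(0)$ by adding $\nu p$ to the first token, and put $x^\nu=(\mathcal H\mathcal P)^{-1}(h^\nu)$.

By (7), $x^\nu[N]=0$. The outputs at times $2,\dots,N$ do not depend on $\nu$. So whenever $x^\nu\in K^N$, the error bound gives $\|x^\nu[t]\|<\frac14$ for $t<N$. The continuous path $x^\nu$ starts at $0$ and cannot reach the boundary of $K^N$, so it remains in this compact set. But its output at time $1$ is unbounded as $\nu\to\infty$, a contradiction.

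*Case $d_x<d_y\le2d_x$.* Put $k=d_y-d_x$ and $c=(\frac12,\dots,\frac12)\in\mathbb R^{d_x}$. Choose a continuous $\varphi$ with

$$\varphi(c+u)=(u,0),\qquad \varphi(-c+u)=(0,-u_{1:k})\qquad\text{for }\|u\|\le\tfrac14.$$

Let $\zeta\in[-\frac14,\frac14]^{d_y\times(N-1)}$ have tokens $\zeta[t]=(u[t],u'[t])\in\mathbb R^{d_x}\times\mathbb R^k$. Define $x[t]=c+u[t]$ and $x'[t]=-c+(u'[t],0)$ for $t<N$, and put $x[N]=c$, $x'[N]=-c$. The continuous map

$$\Theta(\zeta)=(\mathcal N(x)-\mathcal N(x'))[2:N]$$

satisfies $\|\zeta-\Theta(\zeta)\|<\frac14$. Brouwer's theorem, applied to $\zeta\mapsto\zeta-\Theta(\zeta)$, gives a zero of $\Theta$. Since $\mathcal Q$ is bijective, the last hidden layers for $x$ and $x'$ then agree at times $2,\dots,N$. By (7) and the injectivity of $\mathcal P$, we get $x[N]=x'[N]$, a contradiction. ∎

Theorems 7 and 15 give $w_{\min}=d+1$ on the infinite horizon when $\sigma$ is curved and monotone and $d_y\le2d_x$.

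The network of Theorem 7 contains an oscillator, even for the target (6). In general, this width cannot be attained by contracting networks.

**Proposition 16.** *Let $d_x=d_y=d\in\{2,3,4,7,8\}$. Tanh RNNs in which every recurrent matrix $A$ has operator norm less than $1$ need width at least $2d$ to approximate all systems (6) for all time.*

*Proof.* For these $d$, Chu and Weinkove (2026, Theorems 3.1 and 6.1) give a compact annulus $K\subset\mathbb R^d$ and a map $\varphi:K\to\mathbb R^d$ with the following property. No smooth injection $K\to\mathbb R^{2d-1}$ has its first $d$ coordinates within some fixed $\epsilon>0$ of $\varphi$.

Suppose a contracting network of width $2d-1$ approximates (6) with error less than $\epsilon$. On the constant input $u$, its last hidden layer converges to a point $G(u)$, and $\|\mathcal QG-\varphi\|<\epsilon$ on $K$. By the implicit function theorem, $G$ depends smoothly on $u$ and on the weights. So we may assume that $\mathcal P$, $\mathcal Q$ and all matrices $B$ have full rank. The equation $h=\tanh(Ah+Bz+\theta)$ then determines $z$ from $h$, so $G$ is injective. Completing $\mathcal Q$ to an invertible affine map gives an injection of the forbidden kind. ∎

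## 7. Variants of RNN

**Corollary 17.** *Theorems 3 and 7, and Corollary 14, hold with the same widths for deep LSTMs and deep GRUs.*

*Proof.* We make the gates constant, as in Song et al. (2023). With reset gate $\frac12$ and update gate $1-\beta$, a GRU computes

$$h[t]=\beta h[t-1]+(1-\beta)\tanh(Ah[t-1]+Bz[t]+\theta)$$

for arbitrary $A,B,\theta$. Since $\|h\|\le1$, it satisfies (2) for $\sigma=\tanh$ up to an error of $2\beta$ at every step.

With input and output gates $\frac12$ and forget gate $\beta\le\frac12$, an LSTM computes

$$c[t]=\beta c[t-1]+\tfrac12\tanh(Ah[t-1]+Bz[t]+\theta),\qquad h[t]=\tfrac12\tanh c[t].$$

Since $\|c\|\le1$, it satisfies (2) up to an error of $\beta$ for the curved activation $\frac12\tanh(\frac12\tanh(\cdot))$.

For small $\beta$, the gated network therefore performs an $\eta$-run of the RNN already constructed. This remains true under sufficiently small perturbations of its states. The lower bound in Theorem 3 does not depend on the type of cell. ∎

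## 8. Discussion

Memory costs no width on a finite horizon, and at most one neuron per layer on the infinite horizon. Neither bound involves the state dimension. For a finite input alphabet, this gives a complete comparison between narrow and wide networks. If a tanh RNN of any width approximates a map robustly for all time, rounding its hidden states gives a finite automaton with the same accuracy. Lemmas 9 and 11 reproduce that automaton and its outputs at width $d+1$.

The form of (1) matters. If $y[t]$ may depend directly on $x[t]$, the first token already poses the MLP problem, for which width $d_x+d_y$ can be necessary. A delay of one step removes this cost. As an extreme case, feed the coordinates of a vector in $\mathbb R^n$ one at a time and then read $m$ outputs. By Theorem 3, one tanh neuron per layer uniformly approximates every continuous map $[0,1]^n\to\mathbb R^m$ in this way.

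The constructions are qualitative. They store signals at very small scales, and we have not bounded the weights, the depth or the admissible noise in terms of $\epsilon$.

## 9. Conclusion

We determined the minimal width of deep RNNs for open dynamical systems on a finite horizon. We also showed that one more neuron per layer gives a single network for all time, for every totally stable system. For tanh and sigmoid networks with $d_y\le2d_x$, this neuron marks exactly the point at which the depth becomes independent of the sequence length.

Some cases remain open. On the infinite horizon we have not decided between $d$ and $d+1$ when $d_y>2d_x$, or when the cells are gated or the activation is not monotone. For ReLU, we have not treated $d=1$ on a finite horizon, or the upper bound on the infinite horizon.

## Appendix A. Proof of Lemma 2

Let $\alpha,\beta$ be affine maps of $\mathbb R^w$ with $\alpha$ invertible, and put $\tilde\Psi=\alpha\circ\sigma\circ\beta$. The recursion

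$$h[t]=\tilde\Psi(Ah[t-1]+z[t]),\qquad h[0]=\alpha(0),\tag{8}$$

is an RNN cell with state $\alpha^{-1}(h)$, followed by the map $\alpha$. For fixed $\alpha$, state errors of size $\eta$ become errors $O(\eta)$ in (8). We always choose $\eta$ last.

**(a)** Let $\tilde\Psi$ be $\sigma_\delta$ in every coordinate, and let $A=\delta C$ with $C$ diagonal. Then

$$Ah[0]=-\frac{\sigma(z_0)}{\sigma'(z_0)}\,C\mathbf 1.$$

This can be any prescribed vector $p$, independently of $\delta$. For $z$ in a bounded set and small $\delta$, induction gives $\|h[t]\|\le\|z\|+\|p\|+1$ for all $t\ge1$. By (3), $h[1]\to z[1]+p$ and $h[t]\to z[t]$ for $t\ge2$, uniformly as $\delta\to0$. The same estimates hold with sufficiently small errors at each step.

**(b)** Each listed $\Psi$ is a locally uniform limit of maps $\tilde\Psi$. For an identity coordinate, use $\sigma_\delta$ with $\delta\to0$. For $\Psi(u)=u+u_w^2e_1$, use $\sigma_{\delta^2}(u_j)$ in the coordinates $j\ne1$. In the first coordinate use

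$$\frac{\sigma_\delta(u_w+\omega\delta u_1)-\sigma_{\delta^2}(u_w)}{\omega\delta},$$

which tends to $u_1+u_w^2$ by (3).

Let $0<\epsilon<1$, and take the tolerance $\delta_0$ for $\epsilon$ from Definition 1. Choose a compact set containing all vectors $Ah+z$ with $h$ within $1$ of a true state and $z$ within $1$ of an input token. Choose $\tilde\Psi$ within $\delta_0/3$ of $\Psi$ on this set.

Precede the cell (8) by a network from (a) that subtracts $A\alpha(0)$ from the first token. This has the effect of starting (8) from $0$. Make that network accurate enough that its error changes $\Psi$ by at most $\delta_0/3$, and make the state errors at most $\delta_0/3$. By induction on $t$, the computed states form an initial segment of a $\delta_0$-pseudo-orbit. They therefore remain within $\epsilon$ of the true states.

**(c)** Part (b) with $A=0$ realizes the identity, and token-wise affine maps are absorbed into $\mathcal Q$. With $\Psi=\mathrm{id}$ and $A=aE_{ii}$, $|a|<1$, it realizes $z_i\mapsto(1-aS)^{-1}z_i$. Finally, $(1-cS/m)^{-m}\to e^{cS}$ in operator norm. ∎

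## Appendix B. Proof of Lemma 10

**A stability criterion.** A word $W\in\mathbb R^P$ acts on the state $(r[t-1],r[t])$ of (5) by a polynomial map $H_W$. Suppose we have finitely many words and finitely many closed rectangles, one of which contains the initial state in its interior. Suppose each $H_W$ maps each rectangle into the interior of one of the rectangles, with $\|DH_W\|<1$ there in a fixed norm.

These conditions are open. They persist, with a uniform margin and a uniform contraction factor $\vartheta<1$, when the words are perturbed by at most some $\eta_0>0$. Over one word, a $\delta$-pseudo-orbit deviates from the exact map by at most $C\delta$. For small $\delta$ it therefore visits the same rectangles as the true orbit. Its distance from that orbit is $O(\delta/(1-\vartheta))$ at the ends of words, and hence $O(\delta)$ at all times. So (5) is totally stable on the perturbed concatenations.

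**Proof of (a).** For $\kappa=0$ and $v=c$, the recursion iterates the scalar map $f_c(r)=r^2+c$. We recall why $0$ has exact period $P$ for some $c$.

Put $p_k(c)=f_c^k(0)$, and let $c_k$ be the smallest zero of $p_k$ in $[-2,0]$. Then $c_1=0$ and $c_2=-1$. For $k\ge2$ we have $p_{k+1}(c_k)=c_k<0$ and $p_{k+1}(-2)=2$, so $c_{k+1}<c_k$. Thus $0$ has exact period $P$ for $c=c_P$.

Since $(f_c^P)'(0)=0$, the one-dimensional form of the criterion applies to a small interval around $0$. If this interval and $\eta_0$ are small enough, $r[t]$ stays in disjoint closed neighborhoods of the $P$ points of the cycle.

**Proof of (b).** Convergence below means $C^1$ convergence on compact subsets of $\mathbb R^2$. Composition is continuous for this convergence.

*Step 1: a scaling limit.* Fix $\gamma\ge0$, let $\mu>0$ be small, and put $\kappa=1-\gamma\mu$. At odd times write $r[t]=\mu^2a$ and $r[t-1]=\mu^3b$. Two steps of (5), called a *round*, act by

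$$b'=\kappa b+\mu a^2+c,\qquad a'=\kappa a+\mu^4(b')^2+c',$$

where the controls $c,c'$ are arbitrary. As $\mu\to0$ we obtain three kinds of limits.

- One round with fixed $c,c'$ converges to a translation.
- Choose two rounds that take the origin to $(\alpha/(2\mu),\ \beta/(2\mu^4))$ and back. Expanding about this trajectory shows that they converge to $a\mathrel{+}=\beta b$ followed by $b\mathrel{+}=\alpha a$. Together with translations, these maps generate all affine maps of determinant $1$.
- A round with $c=c'=0$ is, up to a polynomial term of order $\mu^2$, an Euler step of size $\mu$ for $\dot a=-\gamma a$, $\dot b=-\gamma b+a^2$. Hence $\lfloor T/\mu\rfloor$ such rounds converge to the flow

$$\Phi_{\gamma,T}(a,b)=e^{-\gamma T}\Big(a,\ b+\frac{1-e^{-\gamma T}}{\gamma}\,a^2\Big),\qquad \Phi_{0,T}(a,b)=(a,\ b+Ta^2).$$

The derivatives converge by Euler's method for the variational equation.

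A *program* is a finite composition of affine maps of determinant $1$ and flows $\Phi_{\gamma,T}$ with $T\ge0$. Its *duration* is the sum of the flow times. Finitely many programs of equal duration are approximated by words whose numbers of rounds differ by $O(1)$ as $\mu\to0$. Padding with $O(1)$ zero-control rounds makes their lengths equal without changing the limits.

*Step 2: for $\gamma=0$, programs approximate every smooth shear.* Let $\mathcal V$ be the set of polynomials $\phi$ such that $b\mathrel{+}=c\phi(a)$ is a limit of programs for every real $c$. It is a translation-invariant vector space. It contains $a^2$, since conjugating $\Phi_{0,T}$ by $-I$ changes the sign of $T$.

For $\phi\in\mathcal V$, the three steps

$$b\mathrel{+}=\nu\phi(a),\qquad a\mathrel{+}=c\nu^{-2}b,\qquad b\mathrel{-}=\nu\phi(a)$$

form a polynomial map whose coefficients converge, as $\nu\to\infty$, to those of $b\mathrel{-}=c\,\phi(a)\phi'(a)$. Thus $\phi\phi'\in\mathcal V$, and $\mathcal V$ contains polynomials of unbounded degree. Finite differences then give all polynomials. Weierstrass approximation in $C^1$ gives all smooth shears $b\mathrel{+}=\phi(a)$. Conjugation by a quarter turn gives the shears $a\mathrel{+}=\phi(b)$.

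*Step 3: the transition maps.* Let $D_q=(q,0)+[-\frac14,\frac14]^2$ for $0\le q<n$, and choose $k$ with $2^k\ge8n$. Given $\pi$, three smooth shears translate the squares so that their centers move as

$$(q,0)\mapsto(q,q)\mapsto(2^k\pi(q)+q,\ q)\mapsto(2^k\pi(q)+q,\ 0).$$

This is possible because, at each step, the squares have disjoint projections on the coordinate that the shear reads. Call the composition $G_\pi$. The map $2^{-k}G_\pi$ sends $D_q$ into the interior of $D_{\pi(q)}$ and has derivative $2^{-k}I$ there.

By Step 2, we may replace each $G_\pi$ by a program while preserving the inclusions and the strict contraction. We equalize the durations by appending the identity programs $(-I)\Phi_{0,T}(-I)\Phi_{0,T}$. Since $\Phi_{\gamma,T}\to\Phi_{0,T}$ as $\gamma\to0$, the same programs still work for some small $\gamma>0$, which we now fix.

It remains to produce the factor $2^{-k}$. Choose $T_1,T_2$ with $e^{-\gamma T_1}=\frac34$ and $e^{-\gamma T_2}=\frac23$. Substitution gives

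$$(-I)\circ\Phi_{\gamma,T_2}\circ(-I)\circ\Phi_{\gamma,T_1}=\tfrac12I.$$

Append this program $k$ times to each of the programs above.

By Step 1, for small $\mu$ we obtain words $W_\pi$ of a common even length $P$. The map of $W_\pi$ sends $D_q$ into the interior of $D_{\pi(q)}$, and its derivative has norm less than $1$ there. The stability criterion now proves (b), with $J_q=\mu^2[q-\frac14,\ q+\frac14]$. ∎
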